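# Optimal Local Order and Iteration Complexity of Restoration Methods with Tangent Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality phase of an inexact-restoration method works with the true objective function on an affine subspace. We determine how fast such a method can be when the work done on that subspace is not counted. The problems have uniformly regular equality constraints, a feasible initial point and Lipschitz derivatives up to order $p$. The methods may be randomized, and at each iteration they evaluate the objective on one affine subspace of the dimension of the feasible set. In this class, the best local order at nondegenerate minimizers is exactly $2p$, so the quadratic order proved by Birgin and Martínez for $p=1$ cannot be improved. The optimal dimension-free number of iterations for finding an $\varepsilon$-critical point is $\Theta(\varepsilon^{-(2p+2)/(2p+1)})$. The matching algorithms use exact restoration and approximate global solutions of their subproblems.

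**Key words:** Inexact restoration, order of convergence, worst-case complexity, lower bounds.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $m<n$. An iteration of an inexact-restoration (IR) method first computes a point $y$ of smaller infeasibility. It then approximately minimizes the Lagrangian $L(z,\lambda)=f(z)+\langle\lambda,h(z)\rangle$ on the tangent set

$$\pi(y)=\{z: h'(y)(z-y)=0\}.$$

Birgin and Martínez ([1], Theorem 2.5) proved that the iteration with exact phases converges R-quadratically if it is well defined near a solution. Their proof uses only Lipschitz continuity of first derivatives. This is possible because the subproblem contains the true Lagrangian, as in Robinson's method ([2]). A later local analysis is given in [3].

A subproblem of this kind carries much more information than a Taylor polynomial. We ask how much could be gained by using all of it, together with any multipliers, merit functions or memory. For data with Lipschitz derivatives up to order $p$, and under the assumptions of Section 2, there are two answers.

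- The optimal local order is $2p$. The lower bound holds with two variables and one quadratic constraint, on problems that satisfy the hypotheses of [1].
- The optimal dimension-free number of iterations for reaching precision $\varepsilon$ is $\Theta(\varepsilon^{-(2p+2)/(2p+1)})$. With the smoothness assumed in [1], this is $\Theta(\varepsilon^{-4/3})$. In the lower bound, $n$ and $m$ grow as $\varepsilon$ decreases.

Both lower bounds allow the method to know $h$ completely and to replace $\pi(y)$ by any affine subspace of dimension $n-m$. They therefore do not depend on the accuracy of the restoration.

The closest complexity results count evaluations at single points. Bueno and Martínez ([4]) obtained an $O(\varepsilon^{-2})$ bound for IR. Regularized Taylor models give $O(\varepsilon^{-(p+1)/p})$ without constraints or with inexpensive constraints ([5, 6]), and Carmon, Duchi, Hinder and Sidford ([7]) showed that this exponent is optimal. Lower bounds for parallel evaluations and for convex constraints appear in [8] and [9]. These lower bounds do not cover an iteration that sees a whole subspace, and Theorem 4.1 shows that such iterations achieve a smaller exponent. Subproblems with the true objective on a ball were studied, for convex functions, in [10].

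We borrow the chain function of [7] and the use of random hidden directions from [7, 11]. Bounding the order of an iteration by perturbations that it cannot detect is a classical idea in root finding ([12]). What is added here is the use of the curvature of the constraints to conceal such perturbations from entire subspaces.

Section 2 defines the methods and constructs the models used by the algorithms. The local order is determined in Section 3 and the number of iterations in Section 4. Section 5 contains final comments.

## 2 Subspace Methods and Tangent Models

Vectors carry the Euclidean norm and derivatives the induced norms. We write

$$M=\{x:h(x)=0\},\qquad g(x)=\min_\lambda\|\nabla f(x)+\nabla h(x)\lambda\|,$$

where $\nabla h=(h')^T$. A point $x$ is *$\varepsilon$-critical* if $\|h(x)\|\le\varepsilon$ and $g(x)\le\varepsilon$. It is *critical* if this holds with $\varepsilon=0$.

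Fix an integer $p\ge1$ and a number $\gamma\ge3$. The class $\mathcal P(p,\gamma)$ consists of the problems (1), of any dimensions, with the following properties.

**(A1)** The maps $f,Df,\dots,D^pf$ and $Dh,\dots,D^ph$ are $\gamma$-Lipschitz on $\mathbb R^n$.

**(A2)** $\|\nabla h(y)\lambda\|\ge\|\lambda\|/\gamma$ for all $y\in M$ and $\lambda\in\mathbb R^m$.

**(A3)** A point $y_0\in M$ is given, and $f(y_0)-\inf_M f\le\gamma$.

A *subspace method of dimension $D$* knows $h$, $y_0$ and the constants of the class. At iteration $k=1,2,\dots$ it does three things:

1. It chooses an affine subspace $A_k$ with $\dim A_k\le D$.
2. It receives the value of $f$ and all its existing derivatives, in all directions of $\mathbb R^n$, at every point of $A_k$.
3. It proposes a point $x_k\in\mathbb R^n$.

The choices are measurable functions of a random seed and of the answers received. They are defined arbitrarily on inconsistent lists of answers. A method that stops repeats its last point. Unless stated otherwise, $D=n-m$.

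**Remark 2.1.** The solutions and multipliers of the IR subproblem are determined by $h$ and by $f,\nabla f$ on $\pi(y)$. Hence an IR method is a subspace method if its restoration uses only $h$, the matrix $h'(y)$ has full rank, and its step is computed from these data. In [1] the step may miss $\pi(y)$ by a tolerance. We treat this as an allowance for error, which gives no access to $f$ outside the subspace. Evaluations outside it count as further iterations.

At distance $t$ from $y\in M$, the sets $M$ and $\pi(y)$ are $O(t^2)$ apart. Thus Taylor expansions from points of $\pi(y)$ predict values on $M$ with error $O(t^{2p+2})$ and gradients with error $O(t^{2p})$. The next theorem makes this precise. The map $R_y$ in it is the orthographic retraction (see [13]).

**Theorem 2.1.** There exist $\rho_0,K>0$, depending only on $p$ and $\gamma$, with the following property. For every problem in $\mathcal P(p,\gamma)$, every $y\in M$ and every $s\in\ker h'(y)$ with $\|s\|\le\rho_0$, one can define a point $R_y(s)\in M$ and numbers $\hat f_y(s)$, $\hat g_y(s)$ such that:

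(a) $\|R_y(s)-y-s\|\le\gamma^2\|s\|^2\le\|s\|$.

(b) Every $x\in M$ with $\|x-y\|\le\rho_0$ equals $R_y(s)$ for some $s$ with $\|s\|\le\|x-y\|$.

(c) The numbers $\hat f_y(s)$ and $\hat g_y(s)$ are computed from $h'(y)$ and the derivatives of orders $0,\dots,p$ of $f$ and $h$ at $y+s$. They satisfy

$$|\hat f_y(s)-f(R_y(s))|\le K\|s\|^{2p+2}, \tag{2}$$

$$|\hat g_y(s)-g(R_y(s))|\le K\|s\|^{2p}. \tag{3}$$

*Proof.* Take $\rho_0\le1/(4\gamma^2)$. Put $z=y+s$, $J=h'(y)$ and

$$W=\{v\in\operatorname{range}J^T:\|v\|\le\gamma^2\|s\|^2\}.$$

By (A2), the pseudoinverse satisfies $\|J^\dagger\|\le\gamma$. For $v\in W$, define

$$\Gamma(v)=v-J^\dagger h(z+v)=-J^\dagger[h(y+s+v)-J(s+v)].$$

Since $\|s+v\|^2\le2\|s\|^2$, we have $\|\Gamma(v)\|\le\gamma^2\|s\|^2$. The Lipschitz constant of $\Gamma$ on $W$ is at most $2\gamma^2\|s\|\le1/2$. So there is a unique $v_*\in W$ with $h(z+v_*)=0$, and

$$\|v-v_*\|\le2\|v-\Gamma(v)\|\le2\gamma\|h(z+v)\|\qquad\text{for all }v\in W. \tag{4}$$

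Setting $R_y(s)=z+v_*$ gives (a).

For (b), write $x-y=s+v$ with $s\in\ker J$ and $v=J^\dagger J(x-y)$. Then

$$\|v\|\le(\gamma^2/2)\|x-y\|^2\le\|x-y\|/8.$$

Hence $\|x-y\|^2\le2\|s\|^2$ and $v\in W$. By uniqueness, $v=v_*$.

For (c), let $f_z(v)$ and $h_z(v)$ be the Taylor polynomials of degree $p$ of $f(z+v)$ and $h(z+v)$. Their errors are at most $\gamma\|v\|^{p+1}$, and the errors of their first derivatives are at most $\gamma\|v\|^p$. Let $\hat v$ minimize $\|h_z\|$ on $W$, and define

$$\hat f_y(s)=f_z(\hat v),\qquad \hat g_y(s)=\min_\lambda\|\nabla f_z(\hat v)+\nabla h_z(\hat v)\lambda\|.$$

Comparison with $v_*$ gives $\|h(z+\hat v)\|\le2\gamma(\gamma^2\|s\|^2)^{p+1}$. By (4), $\|\hat v-v_*\|=O(\|s\|^{2p+2})$. Since $f$ is Lipschitz, (2) follows.

Similarly, $\nabla f_z(\hat v)$ and $\nabla h_z(\hat v)$ differ by $O(\|s\|^{2p})$ from $\nabla f$ and $\nabla h$ at $R_y(s)$. Reduce $\rho_0$ so that, by (A2), the smallest singular value of $\nabla h_z(\hat v)$ is at least $1/(2\gamma)$. The multipliers attaining $\hat g_y(s)$ and $g(R_y(s))$ are then bounded in terms of $p$ and $\gamma$. Substituting each of them in the other minimization gives (3). □

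**Remark 2.2.** For $p=1$ one finds $\hat f_y(s)=L(z,\lambda(z))$, where $\lambda(z)$ solves $h'(y)\nabla L(z,\lambda)=0$. So the model is the Lagrangian with a multiplier that varies along the tangent set, in the spirit of Fletcher's penalty function ([14]).

## 3 Optimal Order of Local Convergence

Let $S$ be the set of critical points and let $\bar x\in S$. The local algorithm needs the error bound

$$\operatorname{dist}(y,S)\le K_0\,g(y)\qquad\text{for all }y\in M\text{ near }\bar x. \tag{5}$$

This holds if the Jacobian of the KKT system is nonsingular at $\bar x$.

Under (A2), it also follows from the hypothesis of [1], namely that the IR iteration can be completed, with fixed parameters, at all pairs near a critical pair. Indeed, Theorem 2.3(d) of [1] with $k=0$ then bounds the distance from a nearby pair $(x,\lambda)$ to a critical pair by a multiple of $\|h(x)\|+\|\nabla L(x,\lambda)\|$. Applying this to $y$ and its least-squares multiplier gives (5).

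**Algorithm 3.1.** Given $y_k\in M$, proceed as follows.

**Step 1.** *Stopping test.* Compute $g_k=g(y_k)$. If $g_k=0$, stop.

**Step 2.** *Optimality phase.* Find $s_k$ that minimizes $\hat g_{y_k}$, up to an error $g_k^{2p}$, on $\{s\in\ker h'(y_k):\|s\|\le K_0g_k\}$.

**Step 3.** *Restoration.* Set $y_{k+1}=R_{y_k}(s_k)$.

This is a subspace method with $A_{k+1}=\pi(y_k)$.

**Theorem 3.1.** Assume that the problem belongs to $\mathcal P(p,\gamma)$ and satisfies (5). If $y_0$ is close enough to $\bar x$, then Algorithm 3.1 either stops at a critical point or converges to a critical point $x_*$ with

$$\|y_{k+1}-x_*\|=O(\|y_k-x_*\|^{2p}).$$

*Proof.* Suppose that (5) holds at $y_k$ and that $K_0g_k\le\rho_0$. By Theorem 2.1(b), some $s$ admissible in Step 2 satisfies $g(R_{y_k}(s))=0$. Using (3) at $s$ and at $s_k$, we obtain

$$g_{k+1}\le(1+2KK_0^{2p})g_k^{2p},\qquad\|y_{k+1}-y_k\|\le2K_0g_k. \tag{6}$$

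For $y_0$ close to $\bar x$, induction shows that both suppositions hold for all $k$, with $g_{k+1}\le g_k/2$ and $\|y_k-y_0\|\le4K_0g_0$. Hence $y_k$ converges to some $x_*\in S$, and $\|y_k-x_*\|\le4K_0g_k$.

If $\lambda_*$ is the multiplier of $x_*$, then

$$g_k\le\|\nabla L(y_k,\lambda_*)\|\le\gamma(1+\|\lambda_*\|)\|y_k-x_*\|.$$

The result now follows from (6). □

The order $2p$ cannot be exceeded, even in the sense of R-order. We call a local minimizer *nondegenerate* if the constraint gradients are independent there and the second-order sufficient condition holds.

**Theorem 3.2.** Let $x=(u,v)\in\mathbb R^2$, $h(x)=v-u^2$, $y_0=0$ and $\delta\in(0,1)$. There exist $\tau\in(0,1)$ and a random function $f\in C^{p+1}(\mathbb R^2)$ such that:

(a) Every realization defines a problem in $\mathcal P(p,\gamma)$ with a nondegenerate local minimizer $x_*$, where $\|x_*\|\le\delta$. The hypotheses of Theorem 2.5 of [1] hold at $x_*$.

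(b) For every subspace method, with probability at least $1-\delta$,

$$\|x_k-x_*\|\ge\tau^{(2p)^k}\qquad\text{for all }k\ge1.$$

*Proof. Construction.* Let $\alpha=\delta^2/100$. Define

$$r_1=1,\qquad e_k=\alpha^kr_k^p,\qquad r_{k+1}=\alpha^ke_k^2 .$$

Let $t_1,t_2,\dots$ be independent and uniform on $[-1,1]$. Put

$$u_1=0,\qquad u_{k+1}=u_k+e_kt_k,\qquad c_k=(u_k,u_k^2),$$

and let $B_k$ be the closed disk with center $c_k$ and radius $r_k$.

We have $e_k\le\alpha r_k$, $r_{k+1}\le\alpha e_k$, $|u_k|\le2\alpha$ and $\|c_{k+1}-c_k\|\le2e_k$. Therefore $B_{k+1}$ lies in the open disk with center $c_k$ and radius $r_k/2$. The disks shrink to a point $x_*=(u_*,u_*^2)$, with $u_*=\sum_ke_kt_k$ and $\|x_*\|\le4\alpha$.

Fix a smooth function $\zeta$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Define

$$\beta_k(x)=-e_kt_k(u-u_k)\,\zeta\!\left(\frac{x-c_k}{r_k}\right),\qquad f_k(x)=c\Big[\frac{u^2}{2}\zeta(x)+\sum_{i=1}^k\beta_i(x)\Big].$$

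For $0\le j\le p+1$ we have $\|D^j\beta_k\|\le Ce_kr_k^{1-j}\le C\alpha^k$, where $C$ depends only on $p$. So $f_k$ converges in $C^{p+1}$ to a function $f$. For a small constant $c=c(p)>0$, assumptions (A1)–(A3) hold.

*Proof of (a).* Each $\beta_k$ is affine near $x_*$. Differentiating term by term,

$$\nabla f(x_*)=c\Big(u_*-\sum_ke_kt_k,\;0\Big)=0,\qquad\nabla^2f(x_*)=\operatorname{diag}(c,0).$$

The tangent direction at $x_*$ is $(1,2u_*)$. Hence $x_*$ is a nondegenerate minimizer with multiplier $0$.

The point $y=(u,u^2)$ is an exact restoration of $x$, with $\|y-x\|=|h(x)|$. The exact optimality phase of [1] is the system

$$\nabla L(z,\lambda)+\nabla h(y)(\mu-\lambda)=0,\qquad h'(y)(z-y)=0$$

in the unknowns $(z,\mu)$. It is of class $C^1$, and its Jacobian is nonsingular when $(z,\mu)=(y,\lambda)=(x_*,0)$. By the implicit function theorem, for $(y,\lambda)$ near $(x_*,0)$ it has a solution with

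$$\|z-y\|+|\mu-\lambda|=O(\|\nabla L(y,\lambda)\|).$$

These are conditions (6)–(10) of [1] with $\theta=\eta=0$.

*Proof of (b).* We may assume that every $A_k$ is a line. The distance from $(u,u^2)$ to a given line is $|q(u)|$, where $q(u)=q_2u^2+q_1u+q_0$ and $q_1^2+q_2^2=1$. We claim that

$$\operatorname{meas}\{u\in[-\tfrac14,\tfrac14]:|q(u)|\le r\}\le4\sqrt r\qquad(0<r\le1). \tag{7}$$

If $|q_2|\ge1/2$, completing the square bounds the measure by $2\sqrt{2r/|q_2|}\le4\sqrt r$. Otherwise $|q'|\ge1/2$ on the interval, and the measure is at most $4r$. This proves (7).

Consider the *auxiliary run* in which the $k$-th answer is computed from $f_k$ instead of $f$. In this run, $A_k$ depends only on the seed and $t_1,\dots,t_{k-1}$. Conditioning on these variables and using (7),

$$\Pr[A_k\cap B_{k+1}\ne\emptyset]\le\frac{4\sqrt{r_{k+1}}}{2e_k}=2\alpha^{k/2}.$$

Moreover, $x_k$ does not depend on $t_{k+1}$. Conditioning on all the other variables, $u_*$ is uniform on an interval of length $2e_{k+1}$. Hence

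$$\Pr[\|x_k-x_*\|<\alpha^ke_{k+1}]\le\alpha^k.$$

The sum of all these probabilities is at most $4\sqrt\alpha\le\delta$.

Suppose that none of these events occurs. Since $f-f_k$ is supported in $B_{k+1}$, we have $f=f_k$ near $A_k$ for every $k$. By induction, the auxiliary run is the true run. Thus $\|x_k-x_*\|\ge\alpha^ke_{k+1}$ for all $k$.

Finally, $e_{k+1}=\alpha^{(p+1)k+1}e_k^{2p}$, so

$$\frac{\log(1/e_{k+1})}{(2p)^{k+1}}=\frac{\log(1/e_k)}{(2p)^k}+\frac{(p+1)k+1}{(2p)^{k+1}}\log\frac1\alpha .$$

The last terms are summable. Consequently $\alpha^ke_{k+1}\ge\tau^{(2p)^k}$ for some $\tau=\tau(p,\delta)\in(0,1)$. □

**Remark 3.1.** The distribution of $f$ does not depend on the method, so every method has a fixed bad problem. As $\delta\to0$, the examples converge in $C^{p+1}$ to one nondegenerate problem whose solution is $y_0$. Thus the bound is not caused by poor conditioning or by a distant initial point. For $p=1$, it shows that the quadratic order of [1] is optimal among subspace methods even for $C^2$ data.

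## 4 Optimal Number of Iterations

Given a small $\varepsilon>0$, define

$$\rho=\Big(\frac{\varepsilon}{32K}\Big)^{1/(2p+1)},\qquad\Delta=K\rho^{2p+2}=\frac{\varepsilon\rho}{32},\qquad\sigma=\frac{\varepsilon}{4\gamma^3}.$$

At radius $\rho$, the gradient error allowed by (3) is much larger than $\varepsilon$. For this reason, the algorithm below relies on the value model and finishes with short gradient steps.

**Algorithm 4.1.** Set $y=y_0$.

**Step 1.** *Long steps.* Find $s$ that minimizes $\hat f_y$, up to an error $\Delta$, on $\{s\in\ker h'(y):\|s\|\le\rho\}$. If $\hat f_y(s)\le f(y)-2\Delta$, replace $y$ by $R_y(s)$ and repeat Step 1. Otherwise, go to Step 2.

**Step 2.** *Short steps.* If $g(y)\le\varepsilon$, stop. Otherwise, let $s$ be the projection of $-\nabla f(y)$ on $\ker h'(y)$, rescaled to length $\sigma$. Replace $y$ by $R_y(s)$ and repeat Step 2.

**Theorem 4.1.** Let $\varepsilon$ be so small that $2\sigma\le\rho\le\rho_0$. On every problem in $\mathcal P(p,\gamma)$, Algorithm 4.1 finds a feasible $\varepsilon$-critical point using $O(\varepsilon^{-(2p+2)/(2p+1)})$ tangent sets and restorations. The constant depends only on $p$ and $\gamma$.

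*Proof.* By (2), each accepted long step reduces $f$ by at least $\Delta$. So there are at most $\gamma/\Delta$ of them.

Let $\bar y$ be the point at which Step 2 begins. By (2), Theorem 2.1(b) and the failure of the test in Step 1,

$$f(x)>f(\bar y)-4\Delta\qquad\text{for all }x\in M\text{ with }\|x-\bar y\|\le\rho. \tag{8}$$

By Theorem 2.1(a), a short step moves $y$ by at most $2\sigma$ and satisfies

$$f(R_y(s))\le f(y)-\varepsilon\sigma+(\gamma/2+\gamma^3)\sigma^2\le f(y)-\varepsilon\sigma/2.$$

Let $j=\lfloor\rho/(2\sigma)\rfloor$, so that $j\ge\rho/(4\sigma)$. After $j$ short steps the iterate would be within distance $\rho$ of $\bar y$, and $f$ would have decreased by at least $\varepsilon\rho/8=4\Delta$. This contradicts (8).

Therefore, the number of tangent sets is at most

$$\frac{32\gamma}{\varepsilon\rho}+\frac{2\gamma^3\rho}{\varepsilon}+1=O(\varepsilon^{-(2p+2)/(2p+1)}).\qquad\square$$

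The matching lower bound holds even for subspaces much larger than the tangent sets.

**Theorem 4.2.** There exist $c_p,\varepsilon_p>0$, depending only on $p$, with the following property. Let $0<\varepsilon\le\varepsilon_p$, and let $D_0$ be any function with $D_0(n)/n\to0$. Then there are a quadratic map $h$ with compact feasible set, a point $y_0$ and a random $C^\infty$ function $f$ such that:

(a) Every realization defines a problem in $\mathcal P(p,\gamma)$.

(b) For every subspace method of dimension $D=\max\{n-m,D_0(n)\}$, with probability at least $1/2$, no point $x_k$ with

$$k\le c_p\,\varepsilon^{-(2p+2)/(2p+1)}$$

is $\varepsilon$-critical.

*Proof.* Let $c=c(p)\in(0,1]$ be a constant to be fixed below. Define $r$ and $N$ by

$$cr^{2p+1}=40\varepsilon,\qquad N=\lfloor r^{-(2p+2)}\rfloor,$$

and take $\varepsilon_p$ so small that $r\le1/4$. It suffices to prove the conclusion of (b) for $k\le N-1$.

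*The constraints.* The variable $x$ has $N$ blocks $(u_i,V_i)\in\mathbb R^d\times\mathbb R^{d\times d}$, where $d$ will be large. The matrix variables carry the Frobenius norm. Block $i$ of $h$ is

$$\big((\|u_i\|^2-1)/2,\;V_i-u_iu_i^T\big).$$

Thus $n=N(d^2+d)$ and $n-m=N(d-1)$. Let $y_0$ be any fixed feasible point.

The Jacobian of $h$ is affine and $\sqrt5$-Lipschitz. At a feasible point, its $i$-th block has the right inverse

$$(t,B)\mapsto(tu_i,\;B+2tu_iu_i^T),$$

whose norm is at most $3$. So $h$ satisfies (A1) and (A2).

*The objective.* Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\Phi$ be the standard normal distribution function. Following [7], put

$$\ell(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t).$$

Then $|\ell|\le1$, every derivative of $\ell$ is bounded, and $\ell$ is nonincreasing in each argument. Since $\Phi'(1)>1/5$, we also have

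$$\ell(s,t)=0\ \text{ if }|s|\le\tfrac12,\qquad\partial_t\ell(s,t)\le-\tfrac15\ \text{ if }|s|\ge1\ge|t|. \tag{9}$$

Let $w_1,\dots,w_N$ be independent and uniform on the unit sphere of $\mathbb R^d$. Set $a_0=\chi_0=1$ and, for $i\ge1$,

$$a_i=\frac{\langle w_i,u_i\rangle}{r},\qquad b_i=\frac{w_i^TV_iw_i}{r^2},\qquad\chi_i=\Psi(8b_i)\,\Psi\big(2-\|V_i\|^2/4\big).$$

The factor $\chi_i$ equals $0$ if $b_i\le1/16$ or $\|V_i\|^2\ge6$. It equals $1$ if $b_i\ge1/8$ and $\|V_i\|\le2$. Define

$$f_k=cr^{2p+2}\sum_{i=1}^k\chi_{i-1}\,\ell(a_{i-1},a_i),\qquad f=f_N. \tag{10}$$

We shall see that the factors $\chi_i$ have no effect near $M$, but that $\chi_i$ is likely to vanish near any subspace chosen independently of $w_i$.

*Proof of (a).* The $i$-th summand in (10) depends only on blocks $i-1$ and $i$. Its $j$-th derivative has norm at most $C_jr^{-2j}$, with $C_j$ independent of $d$, $N$ and $r$. For a unit vector $\xi$ with blocks $\xi_i$, and with $\xi_0=0$, it follows that

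$$|D^jf(x)[\xi,\dots,\xi]|\le cC_jr^{2p+2-2j}\sum_{i=1}^N(\|\xi_{i-1}\|^2+\|\xi_i\|^2)^{j/2}.$$

For $2\le j\le p+1$, the right side is at most $cC_j2^{j/2}$. For $j=1$, it is at most $cC_1r^{2p}\sqrt{2N}\le\sqrt2\,cC_1$. Also $|f|\le c$. So (A1) and (A3) hold if $c$ is small in terms of $p$.

*Location of the $\varepsilon$-critical points.* We claim that

$$\|h(x)\|\le\varepsilon\ \text{ and }\ |a_N|<1\quad\Longrightarrow\quad g(x)\ge2\varepsilon. \tag{11}$$

Since $\varepsilon\le r^2/160$, at all points near such an $x$ we have

$$\tfrac12<\|u_i\|^2<\tfrac32,\qquad\|V_i\|<2,\qquad b_i>a_i^2-\tfrac18 .$$

At these points, $|a_i|>1/2$ implies $\chi_i=1$. By (9), it follows that near $x$

$$f=cr^{2p+2}F(a),\qquad F(a)=\sum_{i=1}^N\ell(a_{i-1},a_i).$$

Let $j$ be the first index with $|a_j|<1$ at $x$. By (9) and the monotonicity of $\ell$, we have $\partial_jF(a)\le-1/5$. Put

$$\omega=w_j-\frac{\langle w_j,u_j\rangle}{\|u_j\|^2}u_j,$$

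and let $\xi$ have $j$-th block $(\omega,\;\omega u_j^T+u_j\omega^T)$ and all other blocks zero. Then

$$h'(x)\xi=0,\qquad\|\xi\|^2=\|\omega\|^2(1+2\|u_j\|^2)\le4,\qquad\langle w_j,\omega\rangle\ge1-2r^2\ge\tfrac12 .$$

Consequently,

$$g(x)\ge\frac{|\langle\nabla f(x),\xi\rangle|}{\|\xi\|}\ge\frac{cr^{2p+1}}{20}=2\varepsilon,$$

which proves (11).

*Behavior on a fixed subspace.* Fix an index $i\ge1$ and an affine subspace $A$ with $\dim A\le D$. Let $E$ be the linear span of the matrices $V_i$ that occur at points of $A$, so that $\dim E\le D+1$. Let $P_E$ be the orthogonal projection on $E$.

For every matrix $B$, the fourth moments of the uniform distribution on the sphere give

$$\mathbb E\,(w_i^TBw_i)^2=\frac{(\operatorname{tr}B)^2+\operatorname{tr}(B^2)+\|B\|^2}{d(d+2)}.$$

Sum this identity over an orthonormal basis of $E$. The squared traces add up to $\|P_EI\|^2\le d$, and $\operatorname{tr}(B^2)\le\|B\|^2$. Hence

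$$\mathbb E\,\|P_E(w_iw_i^T)\|^2\le\frac{d+2D+2}{d^2}.$$

Suppose that $\|P_E(w_iw_i^T)\|<r^2/48$. Then every point of $A$ satisfies $\|V_i\|>3$ or $|b_i|<1/16$. In both cases $\chi_i$ vanishes near that point. By Markov's inequality, $\chi_i$ vanishes on a neighborhood of $A$ except with probability at most

$$\frac{48^2(d+2D+2)}{r^4d^2}. \tag{12}$$

*Proof of (b).* Consider the auxiliary run of $N-1$ iterations in which the $k$-th answer is computed from $f_k$. The function $f_k$ involves only $w_1,\dots,w_k$. So $A_k$ is independent of $w_k,\dots,w_N$, and (12) applies to $A_k$ and $\chi_i$ for every $i\ge k$.

Each point $x_k$ of this run is independent of $w_N$. If $\|h(x_k)\|\le\varepsilon$, then its last block satisfies $\|u_N\|^2\le2$. By Markov's inequality,

$$\Pr\big[\|h(x_k)\|\le\varepsilon\text{ and }|a_N(x_k)|\ge1\big]\le\frac{2}{dr^2}.$$

The total probability of all these exceptional events is at most

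$$N^2\,\frac{48^2(d+2D+2)}{r^4d^2}+\frac{2N}{dr^2}. \tag{13}$$

The numbers $N$ and $r$ are fixed, and $D=o(d^2)$ as $d\to\infty$. So we can choose $d$ such that (13) is at most $1/2$.

Outside the exceptional events, $f=f_k$ near $A_k$ for every $k\le N-1$. By induction, the auxiliary run is then the true run. By (11), none of its points is $\varepsilon$-critical. □

For $D=n-m$, it is enough to take $d$ of order $N^3r^{-4}$ in (13). The dimensions are then polynomial in $1/\varepsilon$.

In Theorem 4.2 the subspaces have small dimension relative to $n$. The next result shows that this is not needed when the subspaces are tangent sets and restoration is exact.

**Theorem 4.3.** The lower bound of Theorem 4.2 also holds, with other constants, for problems in $\mathcal P(p,\gamma)$ with the constraints

$$h_i(x)=(\|u_i\|^2-1)/2,\qquad x=(u_1,\dots,u_N)\in(\mathbb R^d)^N,$$

and for methods whose subspaces have the form $\pi(y)$ with $h(y)\ge0$ componentwise. The ratio $m/n=1/d$ can be taken arbitrarily small.

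*Proof.* Let $\chi$ be smooth, equal to $1$ on $[-1/32,1/32]$ and to $0$ outside $(-1/16,1/16)$. Define $r$, $N$, $a_i$ and $f_k$ as before, but now with

$$\chi_i=\chi\big((\|u_i\|^2-1)/r^2\big)\qquad(i\ge1).$$

The derivative estimates are unchanged. If $\|h(x)\|\le\varepsilon\le r^2/160$, then all the $\chi_i$ equal $1$ near $x$. So (11) follows as before, using the direction $\omega$ in block $j$.

It remains to replace (12). Let $\bar u$ be the $i$-th block of $y$, so that $\|\bar u\|\ge1$. On $\pi(y)$ we have

$$\|u_i\|^2=\|\bar u\|^2+\|u_i-\bar u\|^2.$$

If $\|\bar u\|>2$, then $\chi_i$ vanishes near $\pi(y)$. Otherwise, $|\langle w_i,\bar u\rangle|<r/8$ except with probability at most $256/(dr^2)$. In that case, every point of $\pi(y)$ satisfies one of the following:

- $\|u_i-\bar u\|>r/4$, and then $\chi_i$ vanishes near the point;
- $\|u_i-\bar u\|\le r/4$, and then $|a_i|<3/8$.

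By (9), the product $\chi_i\,\ell(a_i,a_{i+1})$ vanishes near $\pi(y)$. The argument with the auxiliary run now applies for all sufficiently large $d$. □

## 5 Conclusions

For the problems in $\mathcal P(p,\gamma)$, access to the objective on one subspace of dimension $n-m$ per iteration allows local order $2p$ and no more. The corresponding dimension-free number of iterations is $\Theta(\varepsilon^{-(2p+2)/(2p+1)})$. Tangent sets at exactly restored points attain both limits, so no other choice of subspaces is better in the worst case.

With the smoothness assumed in [1], the local order proved there is optimal among subspace methods. No choice of multipliers, memory or randomization raises it. Likewise, no merit function, filter or step control can guarantee fewer than a multiple of $\varepsilon^{-4/3}$ iterations independently of the dimension.

The lower bounds apply to the formulation of [1] with an additional convex set $\Omega$, since $\Omega=\mathbb R^n$ is a special case. The upper bounds were proved only for that case, and they do not bound the work spent on the nonconvex subproblems. We do not know whether the exponent $4/3$ can be attained with polynomial work per subproblem. The optimal exponent for a fixed number of constraints is also left open.
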